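# Complete Simulation-Based Calibration Checking: Three Test Quantities and Two Draws Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-based calibration checking (SBC) validates a posterior approximation through the ranks of chosen test quantities. Modrák et al. showed that, with infinitely many posterior draws, every incorrect posterior fails SBC for a quantity built from its own density. We show that the quantities can be fixed in advance and that two draws per simulation are enough. For every model with an atomless prior, we construct three test quantities whose ranks are uniform only for the correct posterior. Both numbers are optimal in every such model: two quantities never suffice with finitely many draws, and finitely many quantities never suffice with one draw. If auxiliary randomness is allowed, one binary quantity suffices, including for discrete parameters. It costs one Metropolis step per draw and needs neither the normalizing constant nor the density of the approximation.

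## 1. Introduction

Simulation-based calibration checking (SBC; Cook et al., 2006; Talts et al., 2018) tests a Bayesian computation on data simulated from the model. A correct computation always passes. This paper asks when passing implies correctness.

We fix a model $\pi$ with standard Borel parameter space $\Theta$ and data space $Y$, a prior $\pi_{\rm prior}$, and a finite, jointly measurable likelihood $\pi_{\rm obs}(y|\theta)$. The marginal density and the posterior are

$$\pi_{\rm marg}(y)=\int_\Theta \pi_{\rm obs}(y|\theta)\,\pi_{\rm prior}(\mathrm d\theta),\qquad P_y(\mathrm d\theta)=\frac{\pi_{\rm obs}(y|\theta)\,\pi_{\rm prior}(\mathrm d\theta)}{\pi_{\rm marg}(y)}.$$

We discard the null set of $y$ with $\pi_{\rm marg}(y)\notin(0,\infty)$. The program under test is described by a *posterior family* $\phi$, which may be any Markov kernel $y\mapsto\phi_y$. It is *correct* if $\phi_y=P_y$ for almost every $y$.

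### 1.1. Ranks of test quantities

One simulation draws

$$\tilde\theta\sim\pi_{\rm prior},\qquad y\sim\pi_{\rm obs}(\cdot\,|\tilde\theta),\qquad \theta_1,\dots,\theta_M\overset{\rm iid}{\sim}\phi_y .$$

A *test quantity* is a measurable function $f:\Theta\times Y\to\mathbb R$. Its rank $N\in\{0,\dots,M\}$ counts the values $f(\theta_m,y)$ below $f(\tilde\theta,y)$, with ties broken uniformly at random. The family *passes $M$-sample SBC* for $f$ if $N$ is uniform. *Continuous SBC* is the version with $M=\infty$.

### 1.2. Completeness

The central theorem of Modrák et al. (2025, Theorem 6) states that $\phi$ passes continuous SBC for the density ratio $g=\pi_{\rm post}/\phi$ if and only if $\phi$ is correct. Thus every error is exposed by some quantity. That quantity depends on the error, however, and evaluating it requires the density from which the program actually samples. Those authors also assert that in nontrivial models no finite list of quantities can exclude all incorrect posteriors (their Section 6.2).

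We show that such lists exist and determine their minimal length. For every model with an atomless prior, the answer is as follows.

| Draws per simulation | Deterministic quantities | Randomized quantities |
|---|---|---|
| $M=1$ | no finite list | no finite list |
| $2\le M<\infty$ | exactly 3 | exactly 1 |

Section 2 reviews earlier work and Section 3 states the results. Section 4 works through two examples, and Section 5 discusses their use and limits. Proofs are in Appendix A.

## 2. Related work

Earlier sufficiency results either adapt the test quantity to the approximation or require infinitely many quantities.

### 2.1. Quantities adapted to the approximation

The density ratio theorem has a precursor in Saad et al. (2019), who compare two discrete distributions through orderings built from both. Hu and Lei (2024) use ranks of density ratios to compare conditional distributions, and Bansal et al. (2025) apply this approach to posterior estimators with classifier scores. Yao and Domke (2023) learn the statistic from simulations. In each case the discriminating quantity changes with the distribution being tested.

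### 2.2. Infinite families of quantities

Lemos et al. (2023) rank distances to a reference point $\theta_r(y)$. Their algorithm samples the reference at random, while their sufficiency theorem assumes exact coverage for every function $\theta_r$. Chen et al. (2025) likewise quantify over all localization functions and then optimize over them. Neither theorem supplies a finite list or a finite $M$.

### 2.3. Miscellaneous

Several of our ingredients have known origins. Measuring error by the failure of invariance under Markov dynamics underlies Stein discrepancies (Gorham and Mackey, 2015; Jitkrittum et al., 2020) and the diagnostic of Wang et al. (2023). We show how to read such a discrepancy from one ordinary rank histogram. The rigidity of binary ranks appears in Gneiting and Ranjan (2013) and in Example 6 of Modrák et al. (2025), both for $M=\infty$.

Our three quantities come from a coupling with constant sum, as in the complete mixability of Wang and Wang (2011). We need the coupling to be deterministic. We obtain it by a nonlinear version of the cyclic ternary-digit construction (see Di Marino et al., 2017), using the fixed-point map of Nash (1951). The lower bound uses a standard second-order regularity argument (Avakov, 1985), which we prove in the form needed.

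## 3. Theoretical results

We accompany each formal statement with a short explanation.

**Definition 1 (Randomized test quantity).** A *randomized test quantity* is a measurable function $f(\theta,y,\omega,u)$. The variable $\omega$ is drawn once per simulation, and $u$ is drawn afresh for each of $\tilde\theta,\theta_1,\dots,\theta_M$. These variables have fixed laws and are independent of everything else. Quantities without them are *deterministic*.

**Definition 2 (Continuous rank, completeness).** Let $\tilde f$ be the value of the quantity at $\tilde\theta$, and let $\nu$ be the law of its value at $\theta_1$ given $(y,\omega)$. The *continuous rank* is
$$V=\nu(-\infty,\tilde f)+\xi\,\nu\{\tilde f\},$$
where $\xi$ is an independent uniform variable on $[0,1]$. Passing *continuous SBC* means that $V$ is uniform. For $M\le\infty$, a list of quantities is *$M$-complete* if the families that pass for every quantity on the list are exactly the correct ones.

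### 3.1. Three deterministic quantities

**Theorem 1 (Three quantities suffice).** *Let the prior be atomless. There are deterministic quantities $f_1,f_2,f_3$ with values in $[0,1]$, depending only on the model, that are $M$-complete for every $2\le M\le\infty$. For every $\phi$ and finite $M\ge2$, their ranks satisfy*
$$\sum_{j=1}^3\mathbb E\left[\frac{N_j(N_j-1)}{M(M-1)}+\frac{4N_j}{M}\right]=7+\sum_{j=1}^3\mathbb E\int_0^1\big(F_{j,y}(t)-t\big)^2\,\mathrm dt,\tag{1}$$
*where $F_{j,y}$ is the CDF of $f_j(\cdot,y)$ under $\phi_y$. The last sum is zero if and only if $\phi$ is correct.*

SBC can miss an error because deviations for different datasets cancel. Here the three quantities are balanced so that their first-order deviations sum to zero for each dataset. What remains is a sum of squares, which cannot cancel.

### 3.2. Optimality

**Theorem 2 (Two quantities, or one draw, never suffice).** *Let the prior be atomless. Take either*

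1. *any two deterministic quantities and any finite $M$, or*
2. *any finite list of possibly randomized quantities and $M=1$.*

*Then there is a family $\phi$ such that, for almost every $y$, we have $\phi_y\ne P_y$ and $\frac12P_y\le\phi_y\le\frac32P_y$, and each rank is exactly uniform conditionally on $y$.*

The quantities may be arbitrarily irregular, may have ties, and may use the exact posterior. Since uniformity holds conditionally on $y$, splitting the simulations by features of the data does not reveal the error.

### 3.3. One computable quantity

The quantities in Theorem 1 use the exact posterior CDF. Randomization removes this requirement, as well as the assumption on the prior.

Call a jointly measurable random set $R_\omega\subset\Theta$ *separating* if any two probability measures that almost surely agree on $R_\omega$ are equal. One example is $\{\theta:\iota(\theta)\le\omega\}$, with $\iota:\Theta\to\mathbb R$ a Borel injection and $\omega$ standard normal. On $\mathbb R^d$, a half-space with independent standard normal coefficients and offset is another, by uniqueness of characteristic functions.

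Let $K_y$ be the Metropolis kernel that proposes $\theta^\circ\sim\pi_{\rm prior}$ and moves there from $\theta$ when $u_0\,\pi_{\rm obs}(y|\theta)<\pi_{\rm obs}(y|\theta^\circ)$, with $u_0$ uniform on $[0,1]$. For each draw $\theta$, toss a fair coin and set
$$f_\star=\begin{cases}\mathbb I[\theta\notin R_\omega]&\text{on heads,}\\ \mathbb I[\theta'\in R_\omega],\quad\theta'\sim K_y(\theta,\cdot),&\text{on tails.}\end{cases}$$
This takes at most one prior draw and two likelihood evaluations.

**Theorem 3 (Metropolis test quantity).** *For every model and every separating $R_\omega$, the single quantity $f_\star$ is $M$-complete for every $2\le M\le\infty$. For every $\phi$ and finite $M\ge2$,*
$$\mathbb E\left[\frac{N(M-N)}{M(M-1)}\right]=\frac16-\frac{D(\phi)}{12},\qquad D(\phi)=\mathbb E\Big[\big(\phi_yK_y(R_\omega)-\phi_y(R_\omega)\big)^2\Big],\tag{2}$$
*and $D(\phi)=0$ if and only if $\phi$ is correct. The same holds for any other measurable kernel $K_y$ whose only invariant probability measure is $P_y$.*

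Every error therefore pushes ranks away from the center. For $M=2$, Equation (2) reads $\Pr(N=1)=\frac13-\frac{D(\phi)}6$, so one bar of one histogram characterizes correctness.

**Corollary.** *Run $S$ simulations with $M=2$, and reject if the frequency of $N=1$ is below $\frac13-\sqrt{\log(1/\alpha)/(2S)}$. This test has level at most $\alpha$. Its power is at least $1-\alpha$ once $S\ge72\log(1/\alpha)/D(\phi)^2$.*

### 3.4. Limits of any fixed list

The signals in (1) and (2) are quadratic in the error, and both constructions use the model. Neither feature can be avoided.

**Theorem 4 (Second-order signal, dependence on the model).** *Let the prior be atomless. Fix a finite list of possibly randomized quantities and a finite $M$. There is a function $h(\theta,y)$ with $|h|\le1$, $\int h\,\mathrm dP_y=0$ and $\int|h|\,\mathrm dP_y>0$ for all $y$, such that:*

1. *For $\phi_y=(1+\epsilon h)P_y$, all rank probabilities are $\frac1{M+1}+O(\epsilon^2)$.*
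2. *If the joint law of $(\tilde\theta,y)$ is reweighted by $1+h$, the family $P_y$ is incorrect for the new model but still passes for the same list.*

## 4. Analytical case studies

### 4.1. Ignoring data - Case study 1

Take the model from Appendix B of Modrák et al. (2025): $\theta\sim\mathrm{uniform}(0,1)$ and $y\sim\mathrm{Bernoulli}(\theta)$. Let $\phi_y=(1-\lambda)P_y+\lambda\pi_{\rm prior}$. For $\lambda=1$, this family passes for all quantities that ignore the data.

Use $R_\omega=[0,\omega]$ with $\omega$ uniform. For $y=1$, subtracting the Metropolis flow out of $R_\omega$ from the flow into it gives
$$\phi_1K_1(R_\omega)-\phi_1(R_\omega)=-\lambda\big(\omega(1-\omega)+\tfrac12\omega^2\log\omega\big).$$
The case $y=0$ is symmetric, so $D(\phi)=89\lambda^2/6000$.

In Theorem 1 we may take $f_1(\theta,1)=\theta^2$ and $f_1(\theta,0)=2\theta-\theta^2$. The excess over 7 in (1) is then at least $\lambda^2\int_0^1(\sqrt t-t)^2\,\mathrm dt=\lambda^2/30$.

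### 4.2. Discrete parameters - Case study 2

Theorem 1 fails without its assumption on the prior. Let $\Theta=\{0,1\}$ and suppose $P_y\{1\}$ has a continuous distribution. For a finite deterministic list, the ranks use $y$ only through the vector $t(y)$ of signs of $f_j(1,y)-f_j(0,y)$.

Let $\phi_y$ be the posterior given $t(y)$. The $M+1$ draws are iid given $t(y)$, so $\phi$ passes, as in Theorem 7 of Modrák et al. (2025). It takes only finitely many values and is therefore incorrect. Theorem 3 still detects it.

## 5. Conclusions

### 5.1. Choosing test quantities

SBC can be made complete without anticipating the error. Adding $f_\star$ to an existing check requires no further fits and ensures that no incorrect family has exactly uniform ranks. It is best used alongside the usual quantities, which can respond at first order to the errors they target.

### 5.2. Limitations

Completeness does not guarantee high power. The signal in Case study 1 is small, and proposals from the prior will rarely be accepted when the posterior is concentrated. Theorem 3 permits better kernels, but we have not studied their performance numerically. The guarantee also requires independent draws and a likelihood implementation that matches the generator.

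Theorem 2 concerns finite $M$. For continuous SBC, three deterministic quantities suffice, and we do not determine when fewer do.

### 5.3. Implications for non-SBC checks

Theorem 2 applies to any check that tests the uniformity of finitely many finite-sample ranks. For example, two prespecified reference functions cannot make a distance-based coverage check complete when it uses a fixed number of draws.

## Appendix A: Formal theory and proofs

Fix a Borel injection $\iota:\Theta\to\mathbb R$. It maps Borel sets to Borel sets (Kechris, 1995, Section 15), so a law on $\Theta$ is determined by the law of $\iota$. Put
$$C_y(s)=P_y(\iota\le s),\qquad U(\theta,y)=C_y(\iota(\theta)).$$
If the prior is atomless, so is each $P_y$, and then $U(\cdot,y)$ is uniform under $P_y$.

We first translate SBC into moment conditions.

**Lemma 1 (Ranks and moments).**

1. *Given $V$, the rank $N$ is $\mathrm{binomial}(M,V)$. It is uniform if and only if $\mathbb E\psi(V)=\int_0^1\psi$ for all polynomials $\psi$ of degree at most $M$. The same holds conditionally on $y$.*
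2. *If $\phi_y=(1+h)P_y$, then for bounded measurable $\psi$,*
$$\mathbb E[\psi(V)\mid y]-\int_0^1\psi=-\mathbb E[h(\tilde\theta)\psi(V)\mid y].\tag{3}$$
*In particular, a correct family passes for every quantity and every $M\le\infty$.*

*Proof.* Break ties by iid uniform labels, with $\xi$ the label of $\tilde\theta$. Given $(y,\omega,\tilde f,\xi)$, each draw independently precedes $\tilde\theta$ with probability $V$. The polynomials $\binom Mi t^i(1-t)^{M-i}$ form a basis in degree at most $M$, and each has integral $1/(M+1)$. This proves the first claim.

If $\tilde\theta$ were drawn from $\phi_y$, then $V$ would be the randomized probability integral transform of a variable under its own law, hence uniform. So $\mathbb E[(1+h(\tilde\theta))\psi(V)\mid y]=\int_0^1\psi$. ∎

### A.1. Three deterministic quantities

Let $\chi(t)=t^2+4t$. Then $\int_0^1\chi=7/3$ and $4\le\chi'\le6$ on $[0,1]$.

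**Lemma 2 (Three balanced maps).** *There are Borel maps $T_1,T_2,T_3:[0,1]\to[0,1]$ preserving Lebesgue measure such that $T_1(t)=t$ and $\sum_j\chi(T_j(t))=7$ for every $t$.*

*Proof.* Define the *score* of a closed cube $J_1\times J_2\times J_3\subset[0,1]^3$ as the sum of the averages of $\chi$ over its three sides. Extend this to single points by continuity. The unit cube has score 7.

Take a cube of score 7 and side length $\ell>0$, and weights $w_1,w_2,w_3\ge0$ summing to one. Cut each side into three consecutive intervals, labelled from left to right
$$(1,2,3)\text{ on }J_1,\qquad(2,3,1)\text{ on }J_2,\qquad(3,1,2)\text{ on }J_3,$$
where label $i$ has length $w_i\ell$. The intervals with label $i$ form a child cube. Its score $s_i(w)$ is continuous in $w$, and $\sum_iw_is_i=7$.

By Brouwer's theorem, the map
$$w_i\mapsto\frac{w_i+(s_i-7)_+}{1+\sum_k(s_k-7)_+}$$
has a fixed point. There $(s_i-7)_+=w_i\sum_k(s_k-7)_+$. If the sum were positive, every child with positive weight would have score above 7, which is impossible. Hence all $s_i\le7$, with equality whenever $w_i>0$.

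We next bound these weights. If two non-overlapping intervals have midpoints at distance $d$, the average of $\chi$ over the right one exceeds that over the left one by an amount in $[4d,6d]$. Label 2 directly follows label 1 on two sides, with $d=\ell(1-w_3)/2$. On the other side it precedes label 1, with $d=\ell(1+w_3)/2$. Therefore
$$s_2-s_1\ge4\ell(1-w_3)-3\ell(1+w_3)=\ell(1-7w_3).$$
So $w_1>0$ implies $w_3\ge1/7$. Cyclically, $w_3>0$ implies $w_2\ge1/7$, and $w_2>0$ implies $w_1\ge1/7$. All weights thus lie in $[1/7,5/7]$, and all three children have score 7.

Iterate from the unit cube. The cubes of generation $n$ have score 7 and side length at most $(5/7)^n$, and their sides tile $[0,1]$ in each coordinate. Given $t$, repeatedly select the child whose first side contains $t$, taking the left one at a shared endpoint. These cubes shrink to a point $(t,T_2(t),T_3(t))$.

The maps are Borel as limits of step functions, and $\sum_j\chi(T_j(t))=7$ by continuity. For uniform $t$, each cube of generation $n$ is selected with probability equal to its side length. A uniform point on the $j$th side of the selected cube is therefore uniform on $[0,1]$, and it lies within $(5/7)^n$ of $T_j(t)$. Letting $n\to\infty$ shows that $T_j(t)$ is uniform. ∎

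**Proof of Theorem 1.** Set $f_j=T_j\circ U$. Fix $y$ and write $F_j=F_{j,y}$. Under $P_y$, the quantity $f_j$ is uniform, so it almost surely avoids the countably many jumps of $F_j$. Hence $V_j=F_j(f_j(\tilde\theta,y))$, and
$$\mathbb E[\chi(V_j)\mid y]=\int_0^1\chi(F_j(t))\,\mathrm dt=\frac73+\int_0^1\chi'(t)(F_j(t)-t)\,\mathrm dt+\int_0^1(F_j(t)-t)^2\,\mathrm dt .$$
By Fubini's theorem, $\int_0^1\chi'F_j=\chi(1)-\int\chi(f_j)\,\mathrm d\phi_y$. Also $\int_0^1t\chi'(t)\,\mathrm dt=\chi(1)-7/3$. The middle term therefore equals $7/3-\int\chi(f_j)\,\mathrm d\phi_y$. These three terms sum to zero, because $\sum_j\chi(f_j)=7$ everywhere. Thus
$$\sum_j\mathbb E\chi(V_j)=7+\sum_j\mathbb E\int_0^1(F_{j,y}(t)-t)^2\,\mathrm dt,$$
and the binomial moments from Lemma 1 give (1).

If $\phi$ passes for some $2\le M\le\infty$, the left side is 7. Then $U=f_1$ is uniform under $\phi_y$ for almost every $y$. The inclusions
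$$\{U<C_y(s)\}\subset\{\iota\le s\}\subset\{U\le C_y(s)\}$$
give $\phi_y(\iota\le s)=C_y(s)$ for all $s$, so $\phi_y=P_y$. The converse is in Lemma 1. ∎

### A.2. Optimality

We will solve finitely many polynomial equations for a small perturbation of the posterior. Their linearization can be degenerate, so we need a second-order tool.

**Lemma 3 (Small nonzero solutions).** *Let $X$ be an infinite-dimensional real vector space and $L$ a finite-dimensional one. Let $G:X\to L^*$ be a polynomial map,*
$$G(x)=Ax+B(x,x)+\text{terms of higher degree},$$
*with $A$ linear and $B$ symmetric bilinear. Put $L_0=\{\psi\in L:(Ax)(\psi)=0\text{ for all }x\}$. Suppose some nonzero $x^*\in\ker A$ satisfies*
$$B(x^*,x^*)|_{L_0}=0,\qquad\{B(x^*,k)|_{L_0}:k\in\ker A\}=L_0^*.$$
*Then some finite-dimensional subspace of $X$ contains nonzero solutions of $G(x)=0$ converging to zero. The hypothesis holds automatically if $L_0=\{0\}$.*

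*Proof.* Write $L=L_1\oplus L_0$. The map $x\mapsto Ax|_{L_1}$ is onto $L_1^*$. The expression
$$\tilde G(\epsilon,x)=\big(\epsilon^{-1}G(\epsilon x)|_{L_1},\ \epsilon^{-2}G(\epsilon x)|_{L_0}\big)$$
is polynomial in $(\epsilon,x)$ and vanishes at $(0,x^*)$. Its derivative in $x$ there is $k\mapsto(Ak|_{L_1},2B(x^*,k)|_{L_0})$, which is onto.

Restrict to a finite-dimensional subspace that contains $x^*$ and on which this derivative is still onto. The implicit function theorem gives $x_\epsilon\to x^*$ with $\tilde G(\epsilon,x_\epsilon)=0$. The points $\epsilon x_\epsilon$ are the required solutions. If $L_0=\{0\}$, any nonzero $x^*\in\ker A$ will do. ∎

**Lemma 4 (Two quantities, one dataset).** *Let $P$ be an atomless law on $\Theta$, let $f_1,f_2:\Theta\to\mathbb R$ be measurable, and let $M$ be finite. There is a nonzero $h\in L^\infty(P)$ with $\int h\,\mathrm dP=0$ and $|h|\le\frac12$ such that both ranks are uniform when $\tilde\theta\sim P$ and the $M$ draws come from $(1+h)P$.*

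*Proof.* Let $\mathcal H$ be the mean-zero subspace of $L^\infty(P)$. Let $\mathcal P$ be the space of polynomials of degree at most $M$ without constant term. The continuous rank $V_{j,h}$ of $f_j$ is affine in $h$. By Lemma 1, we need a small nonzero root of the polynomial map
$$G(h)(\psi)=\sum_{j=1}^2\Big(\mathbb E\psi_j(V_{j,h})-\int_0^1\psi_j\Big),\qquad\psi=(\psi_1,\psi_2)\in\mathcal P^2 .$$
By (3), its linear part is
$$-\mathbb E\big[h(\tilde\theta)\big(\psi_1(V_{1,0})+\psi_2(V_{2,0})\big)\big].\tag{4}$$
Lemma 3 gives convergence within a finite-dimensional space, so its solutions will eventually satisfy $|h|\le\frac12$.

*Step 1: Ties.* Suppose one quantity, say $f_2$, is constant on a set $\Lambda$ of positive probability. Elements of $\mathcal H$ supported on $\Lambda$ preserve the law of $f_2$. If $f_1$ is constant on a subset of $\Lambda$ of positive probability, any small nonzero $h\in\mathcal H$ supported on that subset preserves both laws, and we are done.

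Otherwise $f_1$ almost surely avoids the atoms of its law on $\Lambda$. There $V_{1,0}$ is a function of $\tilde\theta$ alone, with no atoms. If $\mathbb E[h\psi_1(V_{1,0})]=0$ for all $h\in\mathcal H$ supported on $\Lambda$, then $\psi_1(V_{1,0})$ is constant on $\Lambda$, which forces $\psi_1=0$. Lemma 3 applies to the equations for $f_1$, with $L_0=\{0\}$.

We may now assume that neither quantity has atoms. Then $U_j=V_{j,0}$ is a uniformly distributed function of $\tilde\theta$, and
$$V_{j,h}=U_j+\Delta_j(U_j),\qquad\Delta_j(t)=\mathbb E\big[h\,\mathbb I[U_j\le t]\big].$$
If no nonzero $\psi$ makes (4) vanish on $\mathcal H$, Lemma 3 applies again. In the remaining case there are nonconstant polynomials $p_1,p_2$ with
$$W:=p_1(U_1)=p_2(U_2)\quad\text{almost surely}.$$

*Step 2: Branches.* The variable $W$ has no atoms. Choose a compact interval $I$ with $P(W\in I)>0$ that avoids the critical values of $p_1,p_2$ and their values at 0 and 1.

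The set $[0,1]\cap p_j^{-1}(I)$ is a finite disjoint union of intervals $t_a(I)$, where each inverse branch $t_a$ is analytic near $I$. Call these the branches of *type* $j$. Put
$$m_a=|t_a'|>0,\qquad\sigma_a=\operatorname{sign}t_a',\qquad e_a=\begin{cases}+1&\text{for type 1,}\\-1&\text{for type 2.}\end{cases}$$
For $a$ of type 1 and $b$ of type 2, let $\rho_{ab}$ be the density of $P(W\in\mathrm dw,\ U_1\in t_a(I),\ U_2\in t_b(I))$. Since $U_1$ and $U_2$ are uniform, almost everywhere on $I$ we have
$$\sum_b\rho_{ab}=m_a,\qquad\sum_a\rho_{ab}=m_b.\tag{5}$$

The pairs with $\rho_{ab}(w)>0$ form a bipartite graph, and only finitely many graphs are possible. Choose $Z\subset I$ of positive Lebesgue measure on which (5) holds, the graph is constant, and the positive $\rho_{ab}$ are bounded away from zero. Let $\Gamma$ be the vertex set of a connected component. By (5), it contains both types. Define
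$$\mathcal V=\Big\{v\in\mathbb R^\Gamma:\sum_{a\in\Gamma}e_av_a=0\Big\}.$$
Equation (5) gives $m(w)=(m_a(w))_{a\in\Gamma}\in\mathcal V$ for $w\in Z$. By analyticity, this holds on all of $I$.

*Step 3: Perturbations along the branches.* Call a Lipschitz function on $I$ *admissible* if it vanishes at both endpoints and its derivative vanishes almost everywhere outside $Z$. We will use the following fact:

$(*)$ If $g$ is analytic near $I$ and $\int_Ig'\eta=0$ for all admissible scalar $\eta$, then $g$ is constant.

Indeed, $\int_Ig'\eta=-\int_Zg\eta'$, and $\eta'$ ranges over all bounded functions on $Z$ with integral zero. So $g$ is almost everywhere constant on $Z$, hence constant on $I$.

Let $X$ be the space of admissible $x:I\to\mathcal V$. Every $v\in\mathcal V$ is the vector of vertex sums of some real edge weights $\ell_{ab}(v)$ on the component. These weights can be chosen linearly in $v$, by removing the leaves of a spanning tree one at a time.

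For each edge $ab$ of the component, set
$$h_x=\frac{\ell_{ab}(x'(W))}{\rho_{ab}(W)}\quad\text{on }\{W\in Z,\ U_1\in t_a(I),\ U_2\in t_b(I)\},$$
and set $h_x=0$ elsewhere. Then $h_x\in\mathcal H$. On each branch $a\in\Gamma$, the signed measure $h_xP$ has $W$-density $x_a'$ and total mass zero. Consequently $\Delta_j(t_a(w))=\sigma_ax_a(w)$ on the branches of type $j$ in $\Gamma$, and $\Delta_j=0$ off them.

In particular, the linear map $x\mapsto h_x$ is injective. Writing $\psi_a=\psi_j$ for $a$ of type $j$, we obtain
$$G(h_x)(\psi)=\sum_{a\in\Gamma}\int_Im_a\big[\psi_a(t_a+\sigma_ax_a)-\psi_a(t_a)\big]\,\mathrm dw.\tag{6}$$

*Step 4: Proportional slopes.* Suppose all ratios $m_a/m_b$ with $a,b\in\Gamma$ are constant. Then $t_a=c_a+\sigma_av_a\tau$ for constants $c_a$ and $v_a>0$ and an analytic $\tau$ with $\tau'>0$. Since $m=\tau'v$, we have $v\in\mathcal V$. For $x=\eta v$, expression (6) becomes
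$$\int_I\tau'\,[\zeta(\tau+\eta)-\zeta(\tau)]\,\mathrm dw,\qquad\zeta(s)=\sum_av_a\psi_a(c_a+\sigma_av_as).$$
Constant terms of $\zeta$ cancel, so it suffices to make this integral vanish for every $\zeta\in\mathcal P$. Its linear part is $\int_I(\zeta\circ\tau)'\eta$. By $(*)$, Lemma 3 applies with $L=\mathcal P$ and $L_0=\{0\}$.

*Step 5: Non-proportional slopes.* Suppose some ratio $m_a/m_b$ is nonconstant. Put $g_a=\psi_a\circ t_a$. Then $g_a'=\sigma_am_a\psi_a'(t_a)$ and $(g_a'/m_a)'=m_a\psi_a''(t_a)$. The linear and quadratic parts of (6) are therefore
$$(Ax)(\psi)=\sum_a\int_Ig_a'x_a,\qquad B(x,k)(\psi)=\int_I\beta_{\psi,w}(x(w),k(w))\,\mathrm dw,$$
where
$$\beta_{\psi,w}(v,\bar v)=\frac12\sum_a(g_a'/m_a)'(w)\,v_a\bar v_a .$$
Define $L_0\subset\mathcal P^2$ as in Lemma 3. We may assume $L_0\ne\{0\}$.

Take a nonzero $\psi\in L_0$. Applying $(*)$ to $\sum_av_ag_a$ for each $v\in\mathcal V$ shows that $(g_a'(w))_a$ is orthogonal to $\mathcal V$. Hence $g_a'=e_a\gamma$ for one analytic function $\gamma$. Both types occur in $\Gamma$ and $\psi\ne0$, so $\gamma\not\equiv0$. For $v\in\mathcal V$,
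$$\beta_{\psi,w}(m,v)=\frac12\sum_ae_a\Big(\gamma'-\gamma\frac{m_a'}{m_a}\Big)v_a=-\frac\gamma2\sum_ae_a\frac{m_a'}{m_a}v_a .$$
Since $\sum_ae_am_a\equiv0$, this gives $\beta_{\psi,w}(m,m)=0$.

On the other hand, $\beta_{\psi,w}(m,\cdot)$ vanishes on all of $\mathcal V$ only if $\gamma(w)=0$ or all the $m_a'/m_a$ agree at $w$. By analyticity, this happens at only finitely many $w\in I$. At any other $w$, pick $v\in\mathcal V$ with $\beta_{\psi,w}(m,v)\ne0$. Then
$$\beta_{\psi,w}(v+sm,v+sm)=\beta_{\psi,w}(v,v)+2s\,\beta_{\psi,w}(m,v)$$
is positive for a suitable real $s$.

Let $Z^*$ be the set of interior points of $I$ whose every neighborhood meets $Z$ in positive measure. It contains almost every point of $Z$ and has no isolated points. By the preceding paragraph and compactness of the unit sphere of $L_0$, there are finitely many $w_i\in Z^*$ and $v^i\in\mathcal V$ such that
$$\max_i\beta_{\psi,w_i}(v^i,v^i)>0\quad\text{for all nonzero }\psi\in L_0 .$$
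This property survives small changes in these finitely many linear functionals of $\psi$. We may therefore take the $w_i$ distinct.

Choose small disjoint intervals around the $w_i$. The admissible scalar functions supported in each interval form an infinite-dimensional space. So each interval supports an admissible $\eta_i$ with $\int\eta_i^2=1$ and $A(\eta_iv^i)=0$. Put
$$x^i=\eta_iv^i,\qquad b_i=B(x^i,x^i)|_{L_0}.$$
If the intervals are small enough, then $\max_ib_i(\psi)>0$ for all nonzero $\psi\in L_0$.

It follows that the $b_i$ span $L_0^*$, and that $\sum_i\exp b_i(\psi)$ attains its minimum on $L_0$. Differentiating at the minimum gives $\sum_i\lambda_ib_i=0$ with all $\lambda_i>0$. Set $x^*=\sum_i\sqrt{\lambda_i}\,x^i$, a nonzero element of $\ker A$. Because the supports are disjoint,
$$B(x^*,x^*)|_{L_0}=\sum_i\lambda_ib_i=0,\qquad B(x^*,x^i)|_{L_0}=\sqrt{\lambda_i}\,b_i .$$
The hypotheses of Lemma 3 hold, which settles the last case. ∎

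**Proof of Theorem 2.** We first find a suitable law $Q=(1+h)P_y$ for each fixed $y$. In case 1, Lemma 4 provides it. In case 2, Lemma 1 imposes one homogeneous linear condition on $h$ per quantity, since $V$ is affine in $h$ and $h=0$ passes. The space $\mathcal H$ is infinite-dimensional, so there is a nonzero solution, which we scale to $|h|\le\frac12$.

It remains to choose $Q$ measurably in $y$. Consider the pairs $(y,Q)$ such that $Q\ne P_y$, $\frac12P_y\le Q\le\frac32P_y$, and all ranks are uniform given $y$. This set is Borel. The first two conditions can be checked on a countable generating algebra, and rank probabilities are integrals of bounded Borel functions against $P_y\otimes Q^{\otimes M}$.

By the Jankov–von Neumann theorem, a Borel subset of a product of standard Borel spaces with nonempty sections has a universally measurable selector (Kechris, 1995, Theorems 18.1 and 21.10). The selector agrees almost everywhere with a Borel map, which is the required family. ∎

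### A.3. The Metropolis quantity

**Proof of Theorem 3.** We first verify the standard fact that $P_y$ is the only invariant law of $K_y$. The acceptance probability $a(\theta,\theta^\circ)$ satisfies
$$\pi_{\rm obs}(y|\theta)\,a(\theta,\theta^\circ)=\min\{\pi_{\rm obs}(y|\theta),\pi_{\rm obs}(y|\theta^\circ)\}.$$
The right side is symmetric, so $P_y$ is invariant. Also $a>0$ whenever $\pi_{\rm obs}(y|\theta^\circ)>0$, so $P_y\ll K_y(\theta,\cdot)$ for every $\theta$.

Suppose $Q\ne P_y$ is invariant, and let $\mu^+-\mu^-$ be the Jordan decomposition of $Q-P_y$. Invariance gives $\mu^+K_y-\mu^-K_y=\mu^+-\mu^-$, so $\mu^\pm K_y\ge\mu^\pm$ by minimality of the decomposition. The total masses agree, so $\mu^\pm K_y=\mu^\pm$. Both measures are nonzero, hence $P_y\ll\mu^+$ and $P_y\ll\mu^-$. This contradicts $\mu^+\perp\mu^-$. The rest of the proof uses only invariance and uniqueness.

Condition on $(y,\omega)$ and put $\delta=\phi_yK_y(R_\omega)-\phi_y(R_\omega)$. At a draw from $\phi_y$, the quantity $f_\star$ is zero with probability $z=(1-\delta)/2$. At $\tilde\theta$ it is zero with probability exactly $\frac12$, by invariance. So $V$ is an equal mixture of the uniform laws on $[0,z]$ and $[z,1]$, with a degenerate interval read as a point mass. Therefore
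$$\mathbb E[V\mid y,\omega]=\frac{1+2z}4,\qquad\mathbb E[V^2\mid y,\omega]=\frac{1+z+2z^2}6,$$
and
$$\mathbb E[V(1-V)\mid y,\omega]=\frac1{12}+\frac{z(1-z)}3=\frac16-\frac{\delta^2}{12}.$$
Since $\mathbb E[N(M-N)\mid V]=M(M-1)V(1-V)$, Equation (2) follows.

Passing for any $2\le M\le\infty$ forces $\mathbb E[V(1-V)]=\frac16$, so $D(\phi)=0$. Because $R_\omega$ is separating, this gives $\phi_yK_y=\phi_y$ for almost every $y$, and uniqueness gives $\phi_y=P_y$. Conversely, a correct family has $D(\phi)=0$ and passes by Lemma 1. ∎

**Proof of the corollary.** Let $r=\sqrt{\log(1/\alpha)/(2S)}$. By Hoeffding's inequality, the frequency deviates from its mean by $r$ or more in a given direction with probability at most $\alpha$. The bound on $S$ is equivalent to $D(\phi)/6\ge2r$. ∎

### A.4. Limits of a fixed list

**Proof of Theorem 4.** Let $V_{j,0}$ be the continuous rank of the $j$th quantity under the correct family. Consider functions
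$$h(\theta,y)=\sum_{k=1}^nc_k\cos\big(2\pi k\,U(\theta,y)\big).$$
For large $n$, the finitely many linear equations
$$\mathbb E\big[h(\tilde\theta,y)V_{j,0}^r\big]=0\qquad\text{for all }j\text{ and }1\le r\le M$$
have a nonzero solution $c$, which we scale so that $|h|\le1$. Since $U$ is uniform under each $P_y$, we have $\int h\,\mathrm dP_y=0$ and $\int|h|\,\mathrm dP_y>0$. Hence $\mathbb E[h\psi(V_{j,0})]=0$ for every polynomial $\psi$ of degree at most $M$.

For the family $(1+\epsilon h)P_y$, the continuous ranks satisfy $|V_{j,\epsilon}-V_{j,0}|\le|\epsilon|$. Equation (3) then gives
$$\mathbb E\psi(V_{j,\epsilon})-\int_0^1\psi=-\epsilon\,\mathbb E[h\psi(V_{j,\epsilon})]=O(\epsilon^2).$$
Taking $\psi(t)=\binom Mit^i(1-t)^{M-i}$ proves the first claim.

The reweighted model has the same data marginal and has posterior $(1+h)P_y\ne P_y$. Under it, the family $P_y$ has rank moments $\mathbb E[(1+h)\psi(V_{j,0})]=\int_0^1\psi$, so it passes by Lemma 1. ∎
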